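# Linear statistics with infinite mean beyond the large deviation function – inverse powers in the bulk of the β-ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grabsch and Texier conjectured a formula for the distribution of a linear statistic, including its pre-exponential function. They used it to propose the limit law of a statistic with infinite mean, and named the susceptibility $\sum_i(a-\lambda_i)^{-2}$, with $a$ inside the spectrum, as a further case of this kind. We determine how much of the formula holds for the limit law in that case. For the Gaussian ensemble with any $\beta>0$, $a$ in the bulk and $\alpha\ge1$, the rescaled sum $\sum_i|a-\lambda_i|^{-\alpha}$ (centred if $\alpha=1$) converges to a functional of the $\mathrm{Sine}_\beta$ process. We prove the asymptotics of its density at the lower end of its range, up to a constant factor which we do not compute. The conjectured energy and entropy terms are exact. The pre-exponential function misses a factor $n^{(\beta/2+2/\beta-3)/12}$, where $n$ is the half-width of the gap opened in the Coulomb gas. This exponent is independent of $\alpha$ and vanishes only for $\beta=3\pm\sqrt5$. At large argument the formula fails for every $\beta$.

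## 1. Introduction

Many observables in random matrix theory are linear statistics $L=(1/N)\sum_if(\lambda_i)$ of the eigenvalues. We consider the Gaussian $\beta$-ensemble

$$P(\lambda_1,\dots,\lambda_N)\propto\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_ke^{-\beta N\lambda_k^2/4},\qquad\beta>0,\tag1$$

with limiting density $\rho_{\rm sc}(\lambda)=\sqrt{4-\lambda^2}/2\pi$. The Coulomb gas method describes the event $L=s$ by an optimal charge density $\rho_*$ and a Lagrange multiplier $\mu_1^*(s)$. Grabsch and Texier [1] conjectured that these give the whole $s$-dependence of the distribution:

$$P_N(s)\propto\sqrt{-\partial_s\mu_1^*}\;\exp\Big\{N\Big(1-\frac\beta2\Big)S[\rho_*]-\frac{\beta N^2}2\int_s^{s_*}\mu_1^*(t)\,dt\Big\}.\tag2$$

Here $S$ is the entropy and $s_*$ is the value of the statistic in the unconstrained gas.

When $s_*=\infty$, Eq. (2) yields a candidate for the entire limit law of $L$. This is how the law of the Wigner time delay of a disordered wire is obtained in [1]. The conclusion of [1] points to another statistic with $s_*=\infty$: the spin-glass susceptibility of [2], $f(\lambda)=(a-\lambda)^{-2}$, with $a$ inside the spectrum.

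We study this example within the family $f(\lambda)=|a-\lambda|^{-\alpha}$, $|a|<2$, for which $s_*=\infty$ exactly when $\alpha\ge1$. The points $X_i^{(N)}=\pi N\rho_{\rm sc}(a)(\lambda_i-a)$ converge to the $\mathrm{Sine}_\beta$ process $\{X_i\}$ of intensity $1/\pi$ [3]. For $\alpha>0$ we set

$$T=\lim_{R\to\infty}\Big(\sum_{|X_i|\le R}|X_i|^{-\alpha}-c(R)\Big),\qquad c(R)=\begin{cases}\dfrac{2R^{1-\alpha}}{\pi(1-\alpha)},&\alpha\ne1,\\[2mm] \dfrac2\pi\ln R,&\alpha=1.\end{cases}\tag3$$

For $\alpha>1$ this is the plain sum.

A low value of $T$ opens a gap $(-n,n)$ in the gas. With $v=\sqrt\pi\,\Gamma(\frac\alpha2)/\Gamma(\frac{\alpha+1}2)$, the value of $T$ corresponding to $n$ is

$$\tau(n)=\frac{(\alpha+1)\,n^{1-\alpha}}{\alpha(\alpha-1)v}\quad(\alpha\neq1),\qquad\tau(n)=\frac2\pi\ln\frac2n-\frac1\pi\quad(\alpha=1).\tag4$$

The optimal density is $\rho(X/n)$ and its entropy is $nS$, where $\rho=0$ on $[-1,1]$ and

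$$\rho(x)=\frac{\alpha+1}{\pi|x|^{\alpha+1}}\int_1^{|x|}\frac{u^{\alpha+1}\,du}{\sqrt{u^2-1}}\quad(|x|>1),\qquad S=-\int\rho\ln(\pi\rho)\,dx.\tag5$$

Applied to this rescaled gas (§3.2), the recipe (2) predicts, for $\alpha\geq1$, the density

$$\mathscr P_{\rm GT}(\tau(n))\propto n^\alpha\exp\Big\{-\frac{\beta(\alpha+1)}{4\alpha}n^2+\Big(1-\frac\beta2\Big)Sn\Big\},\qquad n>0.\tag6$$

Our first and main result is the true behaviour at the lower end.

**Theorem 1.** *Let $\beta>0$ and $\alpha>0$. Then $T$ has a continuous density $\mathscr P$. There is a constant $K=K(\alpha,\beta)>0$ such that, for every $\varepsilon>0$, as $n\to\infty$,*

$$\boxed{\mathscr P(\tau(n))=K\,n^{\alpha+\gamma}\exp\Big\{-\frac{\beta(\alpha+1)}{4\alpha}n^2+\Big(1-\frac\beta2\Big)Sn\Big\}\big(1+O(n^{-1+\varepsilon})\big)}\tag7$$

*with $\gamma=\frac1{12}\big(\frac\beta2+\frac2\beta-3\big)$.*

The second result, which is much simpler, identifies $T$ as the limit of the linear statistic and gives its upper tail.

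**Theorem 2.** *Let $\beta>0$, $|a|<2$ and $\alpha\ge1$. Then $\sum_i|X_i^{(N)}|^{-\alpha}-c_N$ converges in law to $T$. Here $c_N=0$ if $\alpha>1$. If $\alpha=1$, $c_N$ is the integral of $|X|^{-1}$ over $|X|>1$ against the rescaled semicircle measure of mass $N$. Moreover*

$$\mathbb P(T>\tau)=\frac2\pi\,\tau^{-1/\alpha}\,(1+o(1))\qquad(\tau\to\infty).\tag8$$

Thus (6) has the correct form at the lower end if and only if $\beta=3\pm\sqrt5$. For $\beta=1,2,4$ the missing exponents are $-\frac1{24},-\frac1{12},-\frac1{24}$. The upper tail of (6) is never correct: it is of order $\tau^{-1/(\alpha-1)}$ for $\alpha>1$ and $e^{-\pi\tau/2}$ for $\alpha=1$. These statements concern the limit law, in which $N\to\infty$ is taken first.

For the susceptibility ($\alpha=2$) we have $\tau=3/(4n)$, and (7) reads

$$\mathscr P(\tau)\underset{\tau\to0}\simeq K'\,\tau^{-2-\gamma}\exp\Big\{-\frac{27\beta}{128\,\tau^2}-\Big(1-\frac\beta2\Big)\frac{9(2\sqrt3-3)}{8\tau}\Big\}.\tag9$$

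Earlier results on such sums beyond the leading order rely on the integrability of the unitary class. The case $\beta=\alpha=2$ was studied in [5] and related to Painlevé III in [6], and higher poles were treated in [7]. The Laguerre analogue is analysed in [8, 9]. For general $\beta$, the leading Coulomb gas term of a related model is in [2]. The expansions of Borot and Guionnet [10] require a gap of macroscopic size, so they do not reach the limit law.

The closest theorem for general $\beta$ is that of Valkó and Virág [4]; see [11] for recent work on such gaps. It states that $(-n,n)$ is *empty* with probability asymptotic to a constant times $n^{3\gamma}e^{-\beta n^2/4-(1-\beta/2)n}$. Theorem 1 shows that the soft edges created by a power-law barrier divide this exponent by three, whatever the power. The number $\gamma$ also appears in the high moments of the characteristic polynomial of the circular ensemble [12], which correspond formally to $\alpha\to0$.

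We work directly with the infinite process. Section 2 proves Theorem 2, and Section 3 solves the Coulomb gas problem. Section 4 shows that the constrained gas follows the optimal density up to logarithmic errors, although the constraint has probability of order $e^{-cn^2}$. That argument combines Ameur's use of weighted Lagrange polynomials [13] (see also [14]) with an idea of Blatt and Totik [15]: lower bounds on the derivative of a polynomial at its zeros control their discrepancy. Section 5 proves Theorem 1 using loop equations, in the spirit of [10, 16], and Stein's method, as in [17].

## 2. The limit law

We write $b=\beta/2$, $q=1-1/b$ and $\langle z\rangle=(1+|z|^2)^{1/2}$. The norm $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Sums and integrals over $\mathbb R$ are symmetric limits when necessary. Constants $c,C$ do not depend on $n$ or $N$.

### 2.1. Three known results

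**(K1)** [3]. The points $X_i^{(N)}$ converge in law to $\mathrm{Sine}_\beta$, which is simple and translation invariant.

**(K2)** [18, Theorem 1.1, restricted to the bulk]. For $\operatorname{Re}z$ in a compact subset of $(-2,2)$, $0<\operatorname{Im}z\le\eta_0$ and $p\ge1$,

$$\Big\|\sum_i\frac1{z-\lambda_i}-N\int\frac{\rho_{\rm sc}(\lambda)\,d\lambda}{z-\lambda}\Big\|_p\le\frac{C\sqrt p}{\operatorname{Im}z}+C_p,$$

where $\eta_0>0$ and $C$ are independent of $p$.

**(K3)** [19, Theorem 1.1]. Given the points of $\mathrm{Sine}_\beta$ outside a bounded interval $\Lambda$, the number of points inside is fixed. Their joint density is proportional to

$$\prod_{i<j}|X_i-X_j|^\beta\ \prod_i\ \lim_{R\to\infty}\prod_{X\notin\Lambda,\,|X|\le R}|1-X_i/X|^\beta .$$

### 2.2. Counting function and convergence

We insert (K2) into Pleijel's inequality (A.1), using a path with heights between $1/N$ and $\ell+1/N$. For $\ell$ below a small constant $\ell_0$, the number of eigenvalues between $a$ and $a\pm\ell$ then differs from its semicircle value, in $L^p$, by at most

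$$C\sqrt p\,\ln(2+N\ell)+C_p(\ell+1/N).\tag{10}$$

Let $D_0(X)$ be the counting function of $\mathrm{Sine}_\beta$, vanishing at $0$, minus $X/\pi$. By (K1) and Fatou's lemma,

$$\|D_0(X)\|_p\le C\sqrt p\,\ln(2+|X|).\tag{11}$$

The Borel–Cantelli lemma at the integers and monotonicity give $D_0(X)=O(\ln^2|X|)$ almost surely.

Write $T=T_1+T_2$ with $T_1=\sum_{|X_i|\le1}|X_i|^{-\alpha}$. An integration by parts shows that the limit (3) exists and that $\|T_2\|_p\le C\sqrt p$. Since $T_1\ge0$ and $T$ has a finite median,

$$e^{-C(1+\mu)}\le\mathbb E\,e^{-\mu T}\le e^{C(1+\mu^2)}\qquad(\mu\ge0).\tag{12}$$

For the convergence in Theorem 2 we split the sum into three parts.

- The sum over $|X_i^{(N)}|\le R$ converges in law, by (K1).
- The remaining terms with $|\lambda_i-a|\le\ell_0$ differ from their semicircle integral by $O(R^{-\alpha}\ln R)$ in $L^2$, by (10).
- The terms with $|\lambda_i-a|>\ell_0$ differ from their semicircle integral by $o(N^{1-\alpha})$ in probability, by the semicircle law.

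As $N\to\infty$, the semicircle integral over $|X|>R$, minus $c_N$, tends to $-c(R)$. Letting $R\to\infty$ proves the convergence.

### 2.3. Limit $\tau\to\infty$

By translation invariance, $\mathbb P(T_1>\tau)$ is the expected length of the set

$$\Big\{u\in[0,1]:\ \sum_{|X_i-u|\le1}|X_i-u|^{-\alpha}>\tau\Big\}.$$

The process is simple, so $\tau^{1/\alpha}$ times this length tends almost surely to twice the number of points in $[0,1]$. It is bounded by $2k^{1+1/\alpha}$, where $k$ is the number of points in $[-1,2]$. Dominated convergence gives (8) for $T_1$. Since $T_2$ has Gaussian tails, (8) holds for $T$. This proves Theorem 2. **Qed.**

## 3. Coulomb gas analysis

### 3.1. Optimal charge distribution

Let $V(x)=v|x|^{-\alpha}$ and $\Sigma=\{x\in\mathbb R:|x|\ge1\}$. On $\mathbb C\setminus\Sigma$ let $r(z)=\sqrt{1-z^2}$, with $\operatorname{Re}r>0$. Define

$$g(z)=(\alpha+1)\int_0^1t^{\alpha-1}r(tz)\,dt,\qquad m=g',\qquad U=\operatorname{Re}g.\tag{13}$$

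The function $r'$ is the Stieltjes transform of the density $|x|/(\pi\sqrt{x^2-1})$ on $\Sigma$, which describes a gas kept out of $(-1,1)$ by hard walls. Thus $m$ is an average of such transforms over gaps of half-width $1/t$, with weight $(\alpha+1)t^\alpha dt$. This is a superposition of Buyarov–Rakhmanov type [20]. It gives

$$m(z)=\int\frac{\rho(x)\,dx}{z-x},\qquad\lim_{x\to\infty}\int_0^x\Big(\rho-\frac1\pi\Big)=0,\tag{14}$$

with $\rho$ as in (5).

The inequality $|1-t^2z^2|\ge|1-t^2|z|^2|$ shows that $m$ is bounded. Hence $\rho$ is bounded and $U$ is Lipschitz on $\mathbb C$. From $|\operatorname{Im}z|\le\operatorname{Re}r(z)\le|\operatorname{Im}z|+1$ we get

$$|\operatorname{Im}z|\le U(z)\le|\operatorname{Im}z|+C.$$

On the real axis,

$$U(x)=\frac{\alpha+1}{|x|^\alpha}\int_0^{\min(|x|,1)}u^{\alpha-1}\sqrt{1-u^2}\,du\ \le\ \frac{V(x)}2,\tag{15}$$

with equality exactly on $\Sigma$. This is the saddle point condition.

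### 3.2. The constrained gas and a thermodynamic identity

For $n\ge2$ we introduce the multiplier $\mu=bvn^{\alpha+1}$ and the probability measure $d\mathbb P_n\propto e^{-\mu T}d\mathbb P$, with expectation $\mathbb E_n$. In the variables $x_i=X_i/n$, each charge carries the weight $e^{-bnV(x_i)}$. Set

$$\mathcal N=\sum_i\delta_{x_i},\qquad D=\mathcal N-n\rho\,dx.$$

We write $D(\varphi)=\int\varphi\,dD$, and $D(x)$ for the distribution function of $D$ that vanishes at $0$.

For hard walls at $\pm n/t$, the integral of $|X|^{-\alpha}$, regularised as in (3), equals $(t/n)^{\alpha-1}B(\frac{\alpha-1}2,\frac12)/\pi$. For $\alpha=1$ it equals $(2/\pi)\ln(2t/n)$. Averaging over $t$ gives (4). Hence, for all $\alpha>0$,

$$T=\tau(n)+\frac{D(V)}{vn^\alpha},\qquad\tau'(n)=-\frac{\alpha+1}{\alpha vn^\alpha}.\tag{16}$$

For $\alpha\ge1$ it follows that $\sqrt{-d\mu/d\tau}\propto n^\alpha$ and $\int_{\tau(n)}^\infty\mu\,d\tau=b(\alpha+1)n^2/(2\alpha)$. This is the origin of (6).

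Let $\Psi(n)=\ln\mathbb E\,e^{-\mu(T-\tau(n))}$. Differentiating and using (16), we obtain the exact identity

$$\boxed{\Psi'(n)=-\frac{b(\alpha+1)}\alpha\,n-b(\alpha+1)\,\mathbb E_nD(V)}\tag{17}$$

We therefore need $\mathbb E_nD(V)$ up to order $1/n$.

### 3.3. The linearised saddle point equation

Extend $V$ as $v(\pm z)^{-\alpha}$ to $\pm\operatorname{Re}z>0$. Set $y=m-V'/2$ and $M=y/r$; both are odd. Integration by parts in (13) gives $zm+\alpha g=(\alpha+1)r$. Differentiating this relation and using $y(1)=0$, we find

$$y(z)=\frac{\alpha+1}{z^{\alpha+1}}\int_z^1\frac{u^{\alpha+1}\,du}{r(u)}\qquad(\operatorname{Re}z>0).\tag{18}$$

So $M$ is analytic in $\operatorname{Re}z>0$, including on $[1,\infty)$, and positive on $(0,\infty)$. With $\delta=\min(\alpha,1)/2$, Eq. (18) gives, as $z\to\infty$,

$$y^2=-1+O(|z|^{-1-\delta}),\qquad1/M=z+O(|z|^{-\delta}).\tag{19}$$

By Cauchy's estimates, these expansions may be differentiated in sectors around the real axis. The same holds for $\pi\rho=1+O(|x|^{-1-\delta})$.

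For a vector field $\xi$ write $\xi[x,x']=(\xi(x)-\xi(x'))/(x-x')$, and define

$$\Xi\xi(x)=2\int\xi[x,x']\rho(x')\,dx'-V'(x)\xi(x)=2\xi(x)\operatorname{Re}y(x)-2\,\mathrm{p.v.}\!\int\frac{\xi(x')\rho(x')}{x-x'}\,dx'.\tag{20}$$

We use two particular fields, the second depending on a parameter $z\notin\Sigma$:

$$\xi_*(x)=\frac{\alpha+1}\alpha\Big(x-\frac1{M(x)}\Big),\qquad\xi_z(x)=\frac1{2r(z)M(x)(z-x)}.$$

**Lemma 1.** *For real $x\ne0,z$, we have $\Xi\xi_*(x)=(\alpha+1)V(x)$ and $\Xi\xi_z(x)=1/(z-x)$.*

*Proof.* In both cases $\xi y=k+\varphi/2$, where $\varphi$ is the claimed image and, respectively,

$$k(u)=um(u)-g(u)=-(\alpha+1)\int_0^1\frac{t^{\alpha-1}dt}{r(tu)},\qquad k(u)=\frac{r(u)-r(z)}{2r(z)(z-u)}.\tag{21}$$

The function $k$ is bounded and analytic off $\Sigma$. It jumps by $-2\pi i\xi\rho$ across $\Sigma$ and tends to $\mp i\xi(\infty)$ at $\pm i\infty$. By Liouville's theorem it is the Stieltjes transform of $\xi\rho$. Averaging its two boundary values in (20) gives $\Xi\xi=\varphi$. **Qed.**

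Differentiating $\xi_*y=k+(\alpha+1)V/2$ gives

$$(\xi_*y)'=zy'.\tag{22}$$

On $(0,1)$ the function $y$ decreases to $0$, so (22) shows that $\xi_*>0$ there. Also $\xi_*(1)=1$. The imaginary part of (21) shows that $\xi_*>0$ on $(1,\infty)$, with $\xi_*(x)\ge c/x$ for $x\ge2$.

On $\Sigma$, Eq. (22) reads $(\xi_*\rho)'=x\rho'$. Integrating by parts and using (14),

$$\int\xi_*'\rho=\int x\rho'\ln(\pi\rho)=-\int_{\mathbb R}\Big(\rho\ln(\pi\rho)-\rho+\frac1\pi\Big)=S.\tag{23}$$

For $\alpha=2$ one has $\xi_*=3x/(x^2+2)$ and $m=((z^2+2)r-2)/z^3$. Then $S=3m'(i\sqrt2)=\frac92-3\sqrt3$, which is the value used in (9).

## 4. Rigidity of the constrained gas

**Proposition 1.** *For $n\ge2$ there is a random variable $\Theta\ge\ln n$, with $\mathbb E_ne^\Theta\le n^C$, such that almost surely*

$$|D(x)|\le C(\Theta+\ln\langle x\rangle)^2\quad\text{for all }x\in\mathbb R,\tag{24}$$

$$n\big(V(x_i)/2-U(x_i)\big)\le C\Theta\quad\text{for all charges }x_i\in[-1,1].\tag{25}$$

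The proof occupies the rest of this section. Let

$$F(z)=\lim_{R\to\infty}\prod_{|x_j|\le R}(1-z/x_j),\qquad h=\ln|F|-nU.$$

By §2.2 and (14), $D(x)=O(\ln^2|x|)$ almost surely, with a constant on which we have no control yet. Integration by parts gives $h(z)=O(\ln^3|z|)$ as $z\to\infty$ with $|\operatorname{Im}z|\ge1$. The modulus of a product with real zeros increases with $|\operatorname{Im}z|$. The upper bound therefore holds in the whole plane, also with $F(z)/(z-x_i)$ in place of $F$. In particular $F$ has finite order.

### 4.1. Moving one charge

Define the weighted Lagrange functions

$$\ell_i(x)=\frac{F(x)\,e^{-nV(x)/2}}{(x-x_i)F'(x_i)\,e^{-nV(x_i)/2}},$$

and the random variables

$$K_0=\sum_i\langle x_i\rangle^{-2},\qquad K_1=\sum_i\langle x_i\rangle^{-2}\int|\ell_i(x)|^\beta\langle x\rangle^{-2}dx.$$

By (K3), moving a charge from $x_i$ to $x$ inside a bounded interval multiplies the conditional density under $\mathbb P_n$ by $|\ell_i(x)|^\beta$. We exchange the integration variables $x$ and $x_i$ and let the interval grow. This gives $\mathbb E_nK_1=\pi\,\mathbb E_nK_0$.

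A crude bound on the right-hand side is enough. By Jensen's inequality, Cauchy–Schwarz, (11) and (12),

$$\mathbb E_nK_0\le\ln\mathbb E_ne^{K_0}\le\tfrac12\ln\mathbb Ee^{2K_0}+\tfrac12\ln\mathbb Ee^{-2\mu T}-\ln\mathbb Ee^{-\mu T}\le n^C.$$

We take $\Theta=\ln(n+K_0+K_1)$. The rest of the proof is deterministic.

### 4.2. A lower bound on $|F'(x_i)|$

Fix $z$ with $\operatorname{Im}z>0$ and put $Z=\langle z\rangle^2/\operatorname{Im}z\ge2$. Let $\omega(x)\,dx$ be the harmonic measure of $\mathbb C\setminus\Sigma$ seen from $z$. Seen from $0$, its density is $1/(\pi|x|\sqrt{x^2-1})$. Harnack's inequality then gives $\omega(x)\le Z^C/(|x|\sqrt{x^2-1})$.

The function $\ln|F(u)/(u-x_i)|-nU(u)$ is subharmonic off $\Sigma$ and is bounded above by $O(\ln^3|u|)$ at infinity. Its value at $z$ is therefore at most its $\omega$-average. By (15), on $\Sigma$ it equals

$$\ln|\ell_i|+\ln|F'(x_i)|-nV(x_i)/2.$$

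Two applications of Jensen's inequality give

$$\beta\int\omega\ln|\ell_i|\le\ln\int|\ell_i|^\beta\langle x\rangle^{-2}dx+2\ln\int\omega^{3/2}\langle x\rangle\,dx\le\ln\big(K_1\langle x_i\rangle^2\big)+C\ln Z.$$

Consequently, for all $i$ and all $z$ in the upper half plane,

$$\frac{e^{nV(x_i)/2}}{|F'(x_i)|}\le e^{C\Theta}Z^C\langle x_i\rangle^{1+2/\beta}e^{-h(z)}.\tag{26}$$

For $|x_i|\le1$ we take $z=x_i+i/n$. Then $|F'(x_i)|\le n|F(z)|$ and $nU(z)\le nU(x_i)+C$, so (26) implies (25).

### 4.3. Interpolation

Fix $z$ again and let $n'=n-1/\langle z\rangle$. For $k\ge1$ define $t_k$ by $n'\int_0^{t_k}\rho=k$, and set

$$G_0(u)=e^{n'U(0)}\prod_{k\ge1}(1-u^2/t_k^2).$$

The counting function of the $t_k$ differs from $n'\int_0^x\rho$ by at most $1$. Hence, with an absolute constant $C_0$,

$$\big|\ln|G_0(u)|-n'U(u)\big|\le\int_1^\infty\frac{2|u|^2\,dx}{x|x^2-u^2|}\le C_0\ln\frac{\langle u\rangle^2}{|\operatorname{Im}u|}.$$

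Let $G$ be $G_0$ with its first $k_0$ factors removed, where $k_0$ is fixed with $2k_0\ge2C_0+3+2/\beta$. The removed $t_k$ lie in $[1,C]$. Using $|G(x)|\le|G(x+i/n)|$ and (15), we get

$$|G(x)|\le n^C\langle x\rangle^{-3-2/\beta}e^{nV(x)/2}\qquad(x\in\mathbb R).\tag{27}$$

In the disc $|u-z|\le\frac12\operatorname{Im}z$ we have $(n-n')U(u)\le C$, and therefore

$$|G(u)|\ge Z^{-C}e^{nU(u)}.\tag{28}$$

Equations (26) and (27), with $K_0\le e^\Theta$, give

$$\sum_i|G(x_i)/F'(x_i)|\le e^{C\Theta}Z^Ce^{-h(z)}.$$

We claim that

$$\frac{G(u)}{F(u)}=\sum_i\frac{G(x_i)}{F'(x_i)(u-x_i)}.\tag{29}$$

The difference of the two sides is entire. Its product with $F$ has finite order, so it has finite order itself. It tends to zero on every non-real ray, because $n'<n$ and $U(u)\ge|\operatorname{Im}u|$. The Phragmén–Lindelöf principle in narrow sectors shows that it vanishes.

By (28) and (29), $h(z)-h(u)\le C(\Theta+\ln Z)$ throughout the disc. The gradient estimate for positive harmonic functions gives

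$$\Big|\int\frac{dD(x)}{z-x}\Big|=|\nabla h(z)|\le\frac{C(\Theta+\ln Z)}{\operatorname{Im}z}.$$

Pleijel's inequality (A.1) between $0$ and $x$, with heights from $1/n$ to $\langle x\rangle$, now gives (24). **Qed.**

## 5. The pre-exponential function

We write $Y=O_\prec(c)$ if $\|Y\|_p\le C_{p,\varepsilon}\,n^\varepsilon c$ under $\mathbb P_n$, for all $p$ and all $\varepsilon>0$.

By (15) and (25), a charge can lie in $[-\frac34,\frac34]$ only if $\Theta\ge cn$, an event of exponentially small probability. There are then at most $C\Theta^2$ such charges, and each satisfies $|x_i|^{-\alpha}\le C\Theta$. Their contribution to any sum of negative powers is thus *negligible*, meaning $O_\prec(n^{-A})$ for every $A$.

### 5.1. Loop equation

A *test function* is smooth on $\mathbb R\setminus\{0\}$, has derivatives bounded by powers of $|x|$ near $0$, and satisfies $\varphi^{(j)}=O(|x|^{-j-\delta})$ at infinity for all $j\ge0$. By (24), $D(\varphi)=O_\prec(1)$.

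An *admissible field* is a constant plus a test function that is smooth at $0$. An *observable* $O$ is a $C^1$ function, with polynomially bounded gradient, of finitely many $D(\varphi)$. We define $\partial_\xi O$ by the chain rule, starting from $\partial_\xi D(\varphi)=\mathcal N(\xi\varphi')$.

Put $\|\xi\|=\max_{0\le j\le3}\sup_x\langle x\rangle^j|\xi^{(j)}(x)|$ and

$$A(\xi)=\iint\xi[x,x']\,dD(x)\,dD(x')=\iint\partial_x\partial_{x'}\xi[x,x']\,D(x)D(x')\,dx\,dx'.$$

For $|x'|\le|x|$ the last kernel is at most $C\|\xi\|\langle x\rangle^{-2}\langle x'\rangle^{-1}$. When $|x-x'|\le\langle x\rangle/2$, this follows from the bound on $\xi'''$. Otherwise it follows from the expression $(\xi'(x)+\xi'(x')-2\xi[x,x'])/(x-x')^2$ for the kernel. Hence, by (24),

$$A(\xi)=O_\prec(\|\xi\|),\qquad D(\xi')=O_\prec(\|\xi\|).\tag{30}$$

**Lemma 2.** *For every admissible field $\xi$ and every observable $O$,*

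$$b\,\mathbb E_n[\mathcal L(\xi)\,O]=-\mathbb E_n\,\partial_\xi O,\qquad\text{where}\quad\mathcal L(\xi)=nD(\Xi\xi)+A(\xi)-q\,\mathcal N(\xi').\tag{31}$$

*Proof.* All terms are integrable by Proposition 1. By linearity it is enough to treat three cases.

*Compact support.* Integration by parts in the conditional density (K3), on an interval containing the support, gives the identity with

$$\mathcal L(\xi)=\iint\xi[x,x']\,d\mathcal N\,d\mathcal N-q\,\mathcal N(\xi')-n\,\mathcal N(V'\xi).$$

Substitute $\mathcal N=n\rho+D$. The terms of order $n^2$ cancel, because $2\operatorname{Re}m=V'$ on $\Sigma$. What remains is (31).

*Fields vanishing at infinity.* Cut $\xi$ off smoothly at a large scale $R$. The remainder $\xi^R$ satisfies $|(\xi^R)^{(j)}|\le C(R+|x|)^{-j-\delta}$, and so does $\xi^R\rho$. By (20), $\Xi\xi^R$ is a multiple of the Hilbert transform of $\xi^R\rho$. Splitting that integral smoothly at $|x-x'|\approx(R+|x|)/2$ gives

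$$|(\Xi\xi^R)'(x)|\le C(R+|x|)^{-1-\delta}.$$

By (24), $\mathcal L(\xi^R)$ and $\partial_{\xi^R}O$ tend to zero in every $L^p$ as $R\to\infty$.

*The field $\xi=1$.* Here $\Xi\xi=-V'$. Since $\int V'\rho=0$, we have $\mathcal L(1)=-n\mathcal N(V')$. The function $Oe^{-\mu T}$ is $C^1$ along translations of the configuration, with derivative $(\partial_1O+b\mathcal L(1)O)e^{-\mu T}$. This derivative has mean zero under $\mathbb P$, by translation invariance. **Qed.**

Combining (30) with the definition of $\mathcal L$,

$$D(\Xi\xi)=q\int\xi'\rho+\frac{\mathcal L(\xi)}n+O_\prec\Big(\frac{\|\xi\|}n\Big).\tag{32}$$

### 5.2. Mean and variance of the resolvent

Let $\Omega(c,\theta)$ be the union of $\{\operatorname{Re}z\ge c,\ |\arg z|\le\theta\}$ and its mirror image in the imaginary axis. By (19) and the positivity of $M$ on $(0,\infty)$, we can choose $\theta>0$ so small that $M$ has no zero in $\Omega(\frac18,3\theta)$. We use three nested, positively oriented contours:

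$$\Gamma_-=\partial\Omega(\tfrac12,\theta),\qquad\Gamma=\partial\Omega(\tfrac14,2\theta),\qquad\Gamma_+=\partial\Omega(\tfrac18,3\theta).$$

The symbol $\oint$ includes the factor $1/(2\pi i)$ and refers to $\Gamma$ unless another contour is indicated.

Let $\chi\ge0$ be smooth and even, equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $(-\frac34,\frac34)$. For $z\in\Gamma$ set

$$w(z)=D\Big(\frac{\chi(x)}{z-x}\Big),\qquad w_1(z)=\int\xi_z'\rho\,dx.$$

On the support of $\chi$ we have $|z-x|\ge c(|z|+|x|)$. Hence $\|\chi\xi_z\|\le C/|z|$ and $w(z)=O_\prec(|z|^{-3/4})$.

By Lemma 1, $\Xi(\chi\xi_z)-\chi/(z-x)$ is supported in $[-\frac34,\frac34]$, where it is $O(1/|z|)$. So (32) gives

$$w(z)=qw_1(z)+\frac{\mathcal L(\chi\xi_z)}n+O_\prec\Big(\frac1{n|z|}\Big).$$

We apply (31) with $O=1$ and with $O=w(z)$. In the second case we need

$$\int\frac{\xi_z\rho\,dx}{(z-x)^2}=\frac1{2\pi r(z)}\int_\Sigma\frac{\operatorname{sgn}(x)\sqrt{x^2-1}}{(z-x)^3}\,dx=\frac{r''(z)}{4r(z)}=-\frac1{4r(z)^4}.$$

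The result, uniformly on $\Gamma$, is

$$\mathbb E_nw=qw_1+O_\prec\Big(\frac1{n|z|}\Big),\qquad\mathbb E_nw^2=q^2w_1^2+\frac1{4br^4}+O_\prec\Big(\frac1{n|z|^{7/4}}\Big).\tag{33}$$

When $[-\frac34,\frac34]$ contains no charge, Cauchy's formula gives

$$A(\chi\xi_*)=\oint\xi_*w^2,\qquad D\big((\chi\xi_*)'\big)=\oint\xi_*'w.$$

The complementary event contributes a negligible amount. We insert these two expressions into $\mathbb E_n\mathcal L(\chi\xi_*)=0$ and use Lemma 1, (23) and (33). Since $bq=b-1$,

$$-b(\alpha+1)\,\mathbb E_nD(V)=(1-b)S+\frac{I_1+bq^2I_2}n+O(n^{-2+\varepsilon}),\tag{34}$$

where

$$I_1=\oint\frac{\xi_*}{4r^4},\qquad I_2=\oint\xi_*\,(w_1^2+w_1').$$

### 5.3. The exponent $\gamma$

**Lemma 3.** *For every $\alpha>0$, $I_1=-\frac1{12}$ and $I_2=\frac1{12}$.*

*Proof.* Let $\kappa=y'/y$ and $E=z-\xi_*$. Inside $\Gamma_+$ the function $\kappa$ is meromorphic. Its only poles are at $\pm1$, and they are simple with residue $\frac12$. By (19), $\kappa=O(|z|^{-2-\delta})$. Equation (22) becomes

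$$E'+\kappa E=1,\tag{35}$$

so $E=\frac23(z\mp1)+\cdots$ near $\pm1$. Thus $\xi_*(1)=1$ and $\xi_*'(1)=\frac13$. Each edge contributes $\frac1{48}-\frac1{16}=-\frac1{24}$ to $I_1$.

For $z$ outside $\Gamma_-$, an integration by parts gives

$$w_1(z)=-\int\xi_z\rho'\,dx=-\frac1{2r(z)}\oint_{\Gamma_-}\frac{r(u)\kappa(u)}{z-u}\,du.$$

So $w_1$ is analytic on and outside $\Gamma$, with $w_1=O(|z|^{-2})$ and $w_1'=O(|z|^{-3})$. Closing the contour outside, we get $\oint w_1=0$ and $\oint z(w_1^2+w_1')=0$. Therefore

$$I_2=-\oint E\,(w_1^2+w_1').$$

Now move the $u$-contour from $\Gamma_-$ to $\Gamma_+$, across the pole $u=z$. On $\Gamma$ this gives $w_1=-\kappa/2+\phi$, where $r\phi$ is analytic and $O(1/|z|)$ inside $\Gamma$. Using (35),

$$E\,(w_1^2+w_1')=E\Big(\frac{\kappa^2}4-\frac{\kappa'}2+\phi^2\Big)+(E\phi)'-\phi.$$

We integrate the three terms in turn.

- The first is meromorphic inside $\Gamma$, and $E\phi^2$ has no pole. Its residue at each edge is $\frac23\big(\frac1{16}+\frac14\big)=\frac5{24}$.
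- The second integrates to zero.
- For the third, $\oint\phi=\oint w_1+\frac12\oint\kappa=\frac12$.

Hence $I_2=-\big(\frac5{12}-\frac12\big)=\frac1{12}$. **Qed.**

It follows that $I_1+bq^2I_2=(b+1/b-3)/12=\gamma$. The error in (34) is integrable in $n$, so (17) yields

$$\Psi(n)=-\frac{b(\alpha+1)}{2\alpha}n^2+(1-b)Sn+\gamma\ln n+\text{const}+O(n^{-1+\varepsilon}).\tag{36}$$

This is the asymptotic expansion of the Laplace transform of $T$. It can be tested for $\beta=\alpha=2$. The squared eigenvalues of the Gaussian unitary ensemble form two independent Laguerre ensembles with exponents $\pm\frac12$. The formal Painlevé III series of [9, Eq. (3.32)], with $s=n^3$, then gives $\ln\mathbb Ee^{-\mu T}=-\frac94n^2-\frac1{12}\ln n+\cdots$. This agrees with (36).

### 5.4. Distribution $\mathscr P(\tau)$

It remains to find the density of $Y=D(V)$ at $0$ under $\mathbb P_n$. Take $\xi=\chi\xi_*/(\alpha+1)$. By §3.3, $-\xi V'\ge0$. Define

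$$\bar Y=\frac{qS}{\alpha+1},\qquad\sigma^2=-\frac1b\int\xi V'\rho>0,\qquad J=-\partial_\xi Y=\mathcal N(-\xi V').$$

By (24) and (32),

$$J=nb\sigma^2+O_\prec(1),\qquad\partial_\xi J=O_\prec(n),\qquad\mathcal L(\xi)=n(Y-\bar Y)+O_\prec(1).$$

We also have $1/J=O_\prec(1/n)$. Indeed, for large $n$, (24) gives $J\ge cn$ when $\Theta\le n^{1/3}$. In all cases it provides a charge in $[2,C\Theta^3]$, so that $J\ge c\,\Theta^{-C}$.

Let $\psi$ be a bounded $C^1$ function with bounded derivative. We apply (31) to $O=\psi(Y)/(J+\epsilon)$ and let $\epsilon\to0$. This gives

$$\mathbb E_n\psi'(Y)=\mathbb E_n[\psi(Y)H],\qquad H=\frac{b\mathcal L(\xi)}J-\frac{\partial_\xi J}{J^2}=\frac{Y-\bar Y}{\sigma^2}+O_\prec\Big(\frac1n\Big).\tag{37}$$

The first identity shows that $Y$ has the continuous density $f_n(x)=\mathbb E_n[H\,\mathbf 1_{Y>x}]$. By Stein's lemma, (37) also shows that $Y$ is within $O(n^{-1+\varepsilon})$, in total variation, of the Gaussian law with mean $\bar Y$ and variance $\sigma^2$. Since $Y=O_\prec(1)$,

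$$f_n(0)=\frac{\mathbb E_n[(Y-\bar Y)\mathbf 1_{Y>0}]}{\sigma^2}+O(n^{-1+\varepsilon})=\frac{e^{-\bar Y^2/2\sigma^2}}{\sqrt{2\pi}\,\sigma}+O(n^{-1+\varepsilon}).$$

Finally we remove the weight $e^{-\mu T}$. By (16), $T$ has a continuous density under $\mathbb P$, and

$$\mathscr P(\tau(n))=vn^\alpha\,e^{\Psi(n)}f_n(0).$$

Together with (36), this proves Theorem 1. **Qed.**

## 6. Conclusion

We have tested the formula of [1] on the limit law of $\sum_i|a-\lambda_i|^{-\alpha}$, with $a$ in the bulk of the Gaussian ensemble, for all $\beta>0$ and $\alpha\ge1$. The outcome is as follows.

| | Eq. (6) | Proved |
|---|---|---|
| Energy term, $n\to\infty$ | $-\beta(\alpha+1)n^2/4\alpha$ | the same |
| Entropy term, $n\to\infty$ | $(1-\beta/2)Sn$ | the same |
| Pre-exponential function, $n\to\infty$ | $n^\alpha$ | $n^{\alpha+(\beta/2+2/\beta-3)/12}$ |
| $\mathbb P(T>\tau)$, $\tau\to\infty$ | $\tau^{-1/(\alpha-1)}$, or $e^{-\pi\tau/2}$ if $\alpha=1$ | $(2/\pi)\,\tau^{-1/\alpha}$ |

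The two discrepancies have different causes. The factor $n^\gamma$ comes from the fluctuations around the optimal density. Lemma 3 reduces it to residues at the two soft edges, which explains why it is independent of $\alpha$. The upper tail comes from a single eigenvalue close to $a$, which a continuous charge density does not describe.

We have not computed the constant $K$ in (7). We have also not treated the crossover to gaps of macroscopic size at finite $N$, where the optimal density has two cuts.

## Appendix A. Pleijel's inequality

We use Pleijel's formula [21] in the following form. Let $D=\mathcal N-\nu$, where $\mathcal N$ is a positive measure and $\nu$ has a density between $0$ and $C_1/\eta$. Let $W(z)=\int dD(t)/(z-t)$. For $x<x'$ and any path $\mathcal C$ in the upper half plane from $x+i\eta$ to $x'+i\eta$,

$$|D((x,x'])|\le C\Big(C_1+\eta|W(x+i\eta)|+\eta|W(x'+i\eta)|+\int_{\mathcal C}|W|\,|dz|\Big).\tag{A.1}$$

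Indeed, $\operatorname{Im}\int_{\mathcal C}W\,dz$ is the integral of $\arg(x'+i\eta-t)-\arg(x+i\eta-t)$ against $D$. For $z=x+i\eta$,

$$\Big|\arg(z-t)-\pi\mathbf 1_{t>x}-\eta\operatorname{Re}\frac1{z-t}\Big|\le\frac{\pi\eta^2}{|z-t|^2}.$$

The integral of $\eta^2/|z-t|^2$ against $\mathcal N+\nu$ is at most $\eta|W(z)|+2\pi C_1$. The same bounds hold at $x'$, and (A.1) follows.
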